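# ON THE LONGEST RUNS OF THE SIMPLEX METHOD FOR THE HITCHCOCK PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Merrill M. Flood [2] gave an iterative method for the distribution problem of Hitchcock [1]. In the non-degenerate case it is the simplex method of Dantzig [3]. Flood proved termination by showing that every step lowers the cost by at least one, and two bounds on the number of steps follow. One is $RD$, where $R$ is the total amount shipped and $D$ is the largest unit cost. The other is $m^{n-1}n^{m-1}$, the number of spanning trees on $m$ rows and $n$ columns.

Zadeh [4] and Cunningham [5] constructed exponentially long pivot sequences on networks. Pak [6] found a decreasing path of order $n!$ for the $n\times n$ assignment problem, and Blanchard, De Loera and Louveaux [7] extended his result to related polytopes. Pak's example is highly degenerate, and its length is roughly the square root of the tree bound.<sup>1</sup>

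We show that both bounds are close to the truth.

* For $m\ge n$ and $n\to\infty$, there are non-degenerate $m\times n$ problems on which the method can take $(n/2)^{m+n}e^{-2n-o(m)}$ steps (Theorem 6). This is within a factor $2^{O(m)}$ of the number of all spanning trees. For $m=n$ it is $(n!)^2/(4+o(1))^n$.
* There are problems with eight columns and arbitrarily large $R$ and $D$ on which the method can take more than $RD/450$ steps, all non-degenerate (Theorem 5). Flood's estimate is therefore sharp up to an absolute constant.

We also show that the standard perturbation of the assignment problem cannot give the first result. It has $n!\,n^{n-2}$ vertices, but every run on it has fewer than $n\cdot n!$ steps (Theorem 8).

The lower bounds concern the method in the generality in which Flood justified it: any forest may be the starting point, and any cell of negative reduced cost may enter. We choose the starting tree and the entering cells. No lower bound is claimed for a particular pivot rule.<sup>2</sup>

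## 2. The Problem

Positive integers $r_i$, $c_j$, $d_{ij}$ are given for $1\le i\le m$ and $1\le j\le n$. We write $R=\sum r_i=\sum c_j$ and $D=\max d_{ij}$. A *trial solution* is a matrix $X$ satisfying

$$\sum_j x_{ij}=r_i,\qquad \sum_i x_{ij}=c_j, \tag{2.1}$$

$$x_{ij}\ge 0. \tag{2.2}$$

Its cost, which is to be minimized, is $\sum d_{ij}x_{ij}$.

We regard the rows and columns as the *nodes* of a complete bipartite graph, and the cells as its edges. The number $r_i$ or $c_j$ is the *total* of its node. A trial solution is a *forest* if its positive cells contain no circuit, and a *tree* if they form a spanning tree. The problem is *non-degenerate* if every trial solution that is a forest is a tree.

Let $X$ be a tree. Any further cell closes one circuit. Give the cells of this circuit alternate signs, the new cell being positive. The signed sum of their costs is the *reduced cost* of the new cell. If it is negative, a *step* moves $X$ along the circuit until some value reaches zero.

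Flood also defines steps from disconnected forests. We need only that these, too, lead to forests of lower cost. A *run* is a sequence of steps starting from a forest. For a non-degenerate problem, the runs are exactly the decreasing edge paths of the polytope (2.1)–(2.2).

Adding a constant to all costs changes no reduced cost. We shall construct non-negative costs, with the understanding that 1 is added to each at the end.

## 3. Fundamental Theorems

The two facts in this section are standard. A spanning tree supports exactly one solution of (2.1). Root the tree at column 1. The value on a cell is then the sum of the row totals below it minus the sum of the column totals below it, with the sign reversed if the lower end of the cell is a column.

**Theorem 1.** *Every run has fewer than $\min\{RD,\ m^{n-1}n^{m-1}\}$ steps.*

Proof: Each forest extends to a spanning tree, which determines it and shows it to be integral. There are $m^{n-1}n^{m-1}$ spanning trees. The costs along a run are distinct integers between $R$ and $RD$. ∎

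The Dantzig–Orden perturbation [3], in integral form, replaces the totals by

$$r_i'=(m+1)r_i+1,\qquad c_1'=(m+1)c_1+m,\qquad c_j'=(m+1)c_j\quad(j>1). \tag{3.1}$$

**Theorem 2.** *The problem with totals (3.1) is non-degenerate. If a run of the original problem consists entirely of trees, the same spanning trees give a run of the new problem.*

Proof: Suppose a trial solution of the new problem has a component that omits column 1. Balancing its totals modulo $m+1$ shows that its number of rows is divisible by $m+1$. This is impossible, since that number lies between 1 and $m$.

On a given spanning tree, a value $x$ becomes

$$(m+1)x\pm k, \tag{3.2}$$

where $k\le m$ is the number of rows below the cell, and the sign is positive when the lower end is a row. Positive integral values thus remain positive. Reduced costs do not depend on the totals, so every exchange of cells in the run is still a step. ∎

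## 4. The Method of Construction

Our trees have two sides, joined by a row of total 2 that sends one unit to each. Many nodes have a list of possible parents, lying alternately on the two sides and arranged in order of cost.

Suppose a node $u$ starts to cross to a cheaper parent. The joining row is exhausted after one unit, and $u$ itself becomes the connection between the sides. Another node $v$ can now be moved to a more expensive parent, because the circuit that moves $v$ also advances $u$. Two crossings return both nodes to their original sides. Then $u$ is two places down its list, while $v$ is back at the top of its own. Along a sequence of nodes, the numbers of repetitions multiply.<sup>3</sup>

To approach the number of all trees, the moving nodes must also serve as one another's parents. A parent must have a larger total than its children, whereas a single node can restore only a lighter one. We reconcile these requirements with short sequences of pairs of rows, in which two light rows together restore a heavier one.

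## 5. The Initial Trial Solution

A *frame* consists of the following data.

(a) Two disjoint trees $F_0,F_1$, each containing a row and a column. Their nodes are called *fixed*. Two further cells are called *links*. One joins a row of $F_0$ to a column of $F_1$, and the other joins a row of $F_1$ to a column of $F_0$.

(b) A *buffer* row of total 2, with two *buffer cells*. These join it to a column of $F_0$ and to a column of $F_1$.

(c) A non-empty, linearly ordered set of *movable* nodes, comprising all the remaining rows and columns. Each movable $v$ has a positive even total $w(v)$, a positive integer *scale* $\sigma(v)$, a positive odd integer $q(v)$, and distinct *stations*
$$v_0,v_1,\dots,v_{2q(v)}.$$
The stations of a row are columns, and those of a column are rows. Each station of $v$ is fixed or is later than $v$ in the order.

(d) A *side*, 0 or 1, for each node other than the buffer. The nodes of $F_a$ have side $a$. The station $v_k$ has the same side as $v$ exactly when $k$ is even.

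We require of every movable $v$ that

$$w^-(v):=w(v)-\sum_{y:\ v\text{ is a station of }y}w(y)>0. \tag{5.1}$$

The *station cell* joining $v$ to $v_k$ costs $k\sigma(v)$. All other cells cost zero. The *sign* of a movable node is $+$ if it is a row of side 0 or a column of side 1, and $-$ otherwise.

Choose an even-numbered station as the *parent* of each movable node. The parent cells, the buffer cells, $F_0$ and $F_1$ form a spanning tree, called a *rest tree*. Deleting the buffer separates it into the nodes of side 0 and the nodes of side 1. Define the *loads*, in the order of the movable nodes, by

$$\ell(v)=w(v)-\sum_{y\text{ a child of }v}\ell(y).$$

By induction, every load is even and

$$w^-(v)\le \ell(v)\le w(v). \tag{5.2}$$

It remains to give totals to the fixed nodes. Put $T=\sum w(v)$, summed over the movable nodes, and $M=4T+4$. Take one rest tree as a reference. Place the loads on its parent cells, 1 on each buffer cell, and $M$ on each cell of $F_0$ and $F_1$. The total of a fixed node is defined as the sum of the values at that node. This completes the problem belonging to the frame.

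**Lemma A.** *Let $X$ satisfy (2.1) and be supported on $F_0$, $F_1$, the station cells, the buffer cells and the links. Suppose that $X$ is non-negative outside $F_0\cup F_1$ and that the links carry at most $T$ in all. Then*

*(i) $X$ is positive on every cell of $F_0\cup F_1$;*

*(ii) the cells from a movable node $v$ to its stations carry at least $w^-(v)$ in all.*

Proof: The cells from a movable node $y$ to its stations carry at most $w(y)$ in all. The equation at $v$ now gives (ii).

Delete a cell of $F_a$, and add the equations over one of the two resulting pieces of $F_a$, with opposite signs for rows and columns. This expresses the value on the deleted cell as a constant plus a signed sum of values outside $F_0\cup F_1$. Those values sum to at most $2T+2$ in $X$, and to at most $T+2$ in the reference solution. The value on the deleted cell is therefore at least $M-(3T+4)>0$. ∎

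**Theorem 3.** *Every rest tree supports a trial solution that is positive on all its cells. The parent cells carry the loads, and each buffer cell carries 1.*

Proof: The equations at the movable nodes force the loads. The value on a buffer cell is determined by the totals of the nodes on its side. This set of nodes is the same in every rest tree, so the value is 1, as in the reference solution. Now apply (5.2) and Lemma A(i). ∎

## 6. The Exchange

A set of movable nodes is *independent* if no member can be reached from another by passing repeatedly from a node to one of its stations. A movable node $v$ is *wound* if its parent is $v_{2q(v)}$.

In a rest tree, put $\varphi=0$ at the fixed nodes and at the buffer. For a movable node $y$ with parent $y_k$, put

$$\varphi(y)=k\sigma(y)-\varphi(y_k). \tag{6.1}$$

The cost of each cell of the tree is then the sum of $\varphi$ at its two ends.

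**Theorem 4.** *Let a rest tree be given, together with disjoint sets $U\neq\emptyset$ and $V$ of movable nodes whose union is independent. Suppose that the members of $U$ have one sign, that the members of $V$ have the other, and that no member of $U$ is at its station 0. Let $\Phi$ bound $|\varphi|$ at all stations of members of $U\cup V$. Suppose that*

$$\sum_{u\in U}w^-(u)>\sum_{v\in V}w(v), \tag{6.2}$$

$$\min_{u\in U}\sigma(u)>4\Phi+\max_{v\in V}q(v)\sigma(v), \tag{6.3}$$

*where an empty maximum is zero. Then a non-empty run, consisting entirely of trees, leads to the rest tree in which each member of $U$ is two stations lower, each member of $V$ is wound, and all other parents are unchanged.*

We call this run a *stroke of $U$ against $V$*.

Proof: By symmetry between the sides, assume that $U$ has sign $+$. Call the members of $U\cup V$ *active*. Remove from the rest tree the buffer, the active nodes and their descendants. Two trees $C_0\supseteq F_0$ and $C_1\supseteq F_1$ remain. By independence they contain every station of every active node, and no active node descends from another. The cells below an active node will not lie on any of our circuits, so its load stays constant.

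Write $\ell(U)$ and $\ell(V)$ for the sums of the loads. By (5.2), (6.2) and parity, the number

$$\lambda=\ell(U)-\ell(V)-1$$

is positive and odd.

*Transfers.* A *transfer* shifts an amount from one station cell of an active node to another, or shifts an amount between the buffer cells, or changes the value on a link. Its *capacity* is the amount available to be moved. The run has two halves, each with a list of *driving* transfers and a list of *opposing* transfers.

In either half, the driving list moves each $u\in U$ one station down, with capacity $\ell(u)$. The opposing lists are as follows, in the order shown.

| | First half | Second half |
|---|---|---|
| First transfer | Move the buffer from $C_1$ to $C_0$; capacity 1 | Decrease the link used in the first half; capacity $\lambda$ |
| One for each $v\in V$ | Move $v$ to station $q(v)$; capacity $\ell(v)$ | Move $v$ to station $2q(v)$; capacity $\ell(v)$ |
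| Last transfer | Increase the link whose row is in $F_1$; unlimited capacity | Move the buffer from $C_0$ to $C_1$; capacity 2 |

Since $q(v)$ is odd, every listed move of a node changes the side of its parent. In the first half, each driving transfer lowers the net amount delivered to $C_0$ from outside and raises the amount delivered to $C_1$. This holds both for a row moving from $C_0$ to $C_1$ and for a column moving from $C_1$ to $C_0$. Each opposing transfer has the reverse effect. In the second half all these effects are reversed.

*The steps.* Call a transfer *open* if its cell or cells currently join $C_0$ to $C_1$. At the start of the first half, only the first opposing transfer is open. We shall see that the same is true of the second half.

Whenever a transfer of one list is open, we enter the cell that starts the next transfer of the other list. The resulting circuit consists of the two transfers, a path in $C_0$ and a path in $C_1$. Since $C_0$ must remain balanced, moving along the circuit advances both transfers by the same amount.

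To find the reduced cost, subtract from the cost of each cell the values of $\varphi$ at its ends. This leaves the signed sum around the circuit unchanged. The two paths, the buffer cells and the links now contribute zero. A move of $v$ from $v_k$ to $v_l$ contributes

$$(l-k)\sigma(v)+\varphi(v_k)-\varphi(v_l).$$

A driving transfer therefore contributes at most $-\sigma(u)+2\Phi$. An opposing transfer contributes zero or at most $q(v)\sigma(v)+2\Phi$. By (6.3), the reduced cost is negative.

Throughout the step all values are non-negative, and the links carry at most $\ell(U)\le T$. By Lemma A, no cell of $C_0$ or $C_1$ reaches zero. Hence the step ends exactly when one of the two transfers is exhausted.

*Absence of ties.* Let $\theta$ be the amount moved so far in the current half, which is the same for the two lists. Driving transfers are exhausted at even values of $\theta$. Opposing transfers are exhausted at odd values, since their first capacity is odd and their other finite capacities are even. Thus each step exhausts exactly one transfer and leaves the other open. The new trial solution is again a tree.

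*The end of each half.* We stop when $\theta=\ell(U)$, that is, when the last driving transfer is exhausted.

In the first half, the last opposing transfer starts at $\theta=1+\ell(V)<\ell(U)$. So all members of $V$ have crossed, and the link is open with value $\lambda$. This is the state required for the second half.

In the second half, the last opposing transfer starts at $\theta=\lambda+\ell(V)=\ell(U)-1$. So the link is empty, all members of $V$ are wound, and the buffer again sends one unit to each side. This is the asserted rest tree. ∎

## 7. The Bound in Terms of the Data

**Theorem 5.** *Let $a,b\ge0$ be integers with $h=\max(a,b)\ge1$. There is a problem with eight columns, at most $3h+3$ rows, and*

$$R=O(h^2\,3^a),\qquad D=O(h\,3^b),$$

*that has a run of at least $3^{a+b}$ steps consisting entirely of trees. If $a=b$, then $R<150\cdot3^h$ and $D<3\cdot 3^h$, so that the run has more than $RD/450$ steps.*

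Proof: Choose $p_1,\dots,p_h$ and $q_1,\dots,q_h$ in $\{1,3\}$ with $\prod p_i=3^a$ and $\prod q_i=3^b$. Put

$$w_1=2,\quad w_{i+1}=p_iw_i+2,\qquad \sigma_1=1,\quad\sigma_{i+1}=q_i\sigma_i+1. \tag{7.1}$$

Let each of $F_0,F_1$ consist of one row joined to four columns. The movable nodes are rows, arranged in $h$ levels. Level $i$ has $p_i$ rows, each with total $w_i$, scale $\sigma_i$, parameter $q_i$ and sign $(-1)^i$. All stations are fixed columns; a row needs at most four on its own side and three on the other. Hence $w^-=w$, every set of movable nodes is independent, and we may take $\Phi=0$.

By (7.1) and Theorem 4, any row of level $i$ that is not at station 0 can make a stroke against the whole of level $i-1$. Here level 0 is empty.

Define a procedure $P(i)$, to be started when level $i$ is wound. Each row of level $i$ in turn makes $q_i$ strokes against level $i-1$, and every stroke is followed by $P(i-1)$. The procedure $P(0)$ does nothing. Since $P(i-1)$ does not disturb level $i$, all these strokes are possible. Starting with level $h$ wound, $P(h)$ makes $\prod p_iq_i=3^{a+b}$ strokes at level 1.

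Induction in (7.1) gives $w_i\le 2i\,p_1\cdots p_{i-1}$ and $\sigma_i\le i\,q_1\cdots q_{i-1}$. Therefore $T\le2h^23^a$ and $D\le1+2h3^b$. The reference solution shows that

$$R=8M+T+2=33T+34.$$

If $a=b=h$, then $w_i=3^i-1$ and $\sigma_i=(3^i-1)/2$. In this case $T\le\frac92(3^h-1)$ and $D=3^{h+1}-2$, which give the last assertions. ∎

## 8. The Bound in Terms of the Order

**Theorem 6.** *There are absolute constants $n_0$ and $C$ such that, whenever $m\ge n\ge n_0$, some non-degenerate $m\times n$ problem has a run of at least*

$$\Big(\frac n2\Big)^{m+n}\exp\Big(-2n-\frac{Cm(\ln n)^2}{\sqrt n}\Big) \tag{8.1}$$

*steps.*

Proof: By Theorem 2 it suffices to construct a run of this length consisting of trees. Put

$$N=m+n,\qquad s=2\lceil\sqrt n\,\rceil,\qquad k=\lceil3\log_2N\rceil+2,\qquad K=\Big\lfloor\frac{n-C_1\sqrt n\ln n}{2s}\Big\rfloor .$$

Since $K\le\sqrt n/4$, the absolute constant $C_1$ can be chosen so that $10+2kK\le C_1\sqrt n\ln m$. Take $n$ large, and write $n'=2sK$.

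*The nodes.* Each of $F_0,F_1$ has four rows and at least four columns. Together they have $n-n'$ columns. The movable nodes are arranged in the order

$$G_0,\ L_0,\ G_1,\ L_1,\ \dots,\ L_{K-1},\ G_K.$$

For $g\ge1$, the *group* $G_g$ consists of $2s$ rows followed by $2s$ columns. Each *ladder* $L_g$ consists of $k$ successive pairs of rows. The group $G_0$ contains all the remaining rows. Its size is

$$|G_0|=m-n'-9-2kK\ \ge\ 1+(m-C_1\sqrt n\ln m)-(n-C_1\sqrt n\ln n)\ \ge\ 1,$$

because $x-C_1\sqrt n\ln x$ increases for $x\ge n$.

A *team* is either a single node of a group or a pair in a ladder. Let the teams, in order, be $Z_1,\dots,Z_H$. Give the members of $Z_i$ the sign $(-1)^i$, which determines their sides. Each $G_g$ with $g\ge1$ then has $s$ rows and $s$ columns on each side.

*The stations.* For $v\in G_g$ put

$$q(v)=s(K-g)+1,$$

which is odd. Choose its stations among the fixed nodes and the nodes of later groups. On each side there are at least $s(K-g)+4$ candidates of the required kind, and this is enough.

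For a ladder row put $q=3$ and choose fixed columns as stations. No ladder row is a station of any node. It follows that $Z_i\cup Z_{i+1}$ is always independent.

*The totals.* Put $\delta_g=4N^{2g}$. Give the nodes of $G_g$, in order, the totals

$$(|G_g|+1)\delta_g,\ \ |G_g|\,\delta_g,\ \dots,\ 2\delta_g .$$

The totals in the groups before $G_g$ sum to less than $\delta_g$. This follows by induction from $1+2+\dots+(|G_g|+1)\le N^2$. Hence

$$w^-(v)>w(v)-\delta_g\qquad(v\in G_g). \tag{8.2}$$

Give each row of the $j$th pair of $L_g$ the even total

$$a_j=2^{j-1}(\delta_g-2)+2 .$$

For these rows $w^-=w$, so (5.1) holds for all movable nodes.

We claim that (6.2) holds for $U=Z_i$ and $V=\{v\}$, whenever $v\in Z_{i+1}$. There are four cases.

1. Within a group, it follows from (8.2).
2. From the last node of $G_g$ to the first pair of $L_g$, (8.2) gives $w^->\delta_g=a_1$.
3. Within a ladder, $2a_j=a_{j+1}+2$.
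4. From the last pair of $L_g$ to $G_{g+1}$, we have $2a_k\ge2^{k-1}\delta_g>N\delta_{g+1}$, and no total in $G_{g+1}$ exceeds $N\delta_{g+1}$.

*The scales.* Give the members of $Z_i$ the scale $B^{H-i}$, where $B=5N^2$. The stations of members of $Z_i\cup Z_{i+1}$, and all their ancestors, are fixed or belong to teams after $Z_i$. Also $2q(v)<N$ for every $v$. By (6.1), we may therefore take $\Phi=N^2B^{H-i-1}$ in every rest tree. Since $4N^2+N<B$, condition (6.3) holds.

Thus a team $Z_i$ whose members are above station 0 can make a stroke against any one member of $Z_{i+1}$. The last team has only fixed stations, and when wound it can make a stroke against the empty set.

*The run.* Let $q_i$ be the common parameter of the members of $Z_i$. Define a procedure $P(i)$, to be started when $Z_i$ is wound. The procedure $P(H)$ makes one stroke against the empty set. For $i<H$, repeat the following $\lfloor q_i/|Z_{i+1}|\rfloor$ times: wind $Z_{i+1}$ by one stroke of $Z_i$ against each of its members, and then perform $P(i+1)$.

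This uses at most $q_i$ strokes of $Z_i$, and $P(i+1)$ changes no parent of a member of $Z_i$. So all the strokes are possible. Starting with $Z_1$ wound, we obtain a run of trees with at least

$$\prod_{i<H}\Big\lfloor\frac{q_i}{|Z_{i+1}|}\Big\rfloor$$

steps.

Every ladder pair contributes a factor of at least 1. A node $v$ of a group contributes $q(v)$, except that each of the $K$ nodes immediately preceding a ladder contributes $\lfloor q(v)/2\rfloor\ge q(v)/3$. The nodes of $G_K$ have $q=1$. Using $K!\ge(K/e)^K$, the product is at least

$$3^{-K}(sK)^{|G_0|}\big(s^{K-1}(K-1)!\big)^{4s}\ \ge\ 3^{-K}\Big(\frac{n'}2\Big)^{|G_0|+2n'-4s}e^{-2n'}.$$

Finally,

$$n'=n-O(\sqrt n\ln n),\qquad |G_0|+2n'-4s=m+n-O(\sqrt n\ln m).$$

Taking logarithms and using $(\ln m)/m\le(\ln n)/n$ gives (8.1). ∎

Since $m^n\le n^ne^{m-n}$, Theorems 1 and 6 give the following.

**Corollary 6A.** *There is an absolute constant $c>0$ such that, for $m\ge n\ge n_0$, the greatest length of a run on a non-degenerate $m\times n$ problem lies between*

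$$c^m\,m^{n-1}n^{m-1}\qquad\text{and}\qquad m^{n-1}n^{m-1}.$$

*For $m=n$ it is at least $(n!)^2\,4^{-n}e^{-O(\sqrt n\,(\ln n)^2)}$.*

The totals used above are superpolynomial. They are not needed for the leading exponent.

**Theorem 7.** *There are non-degenerate $n\times n$ problems with $R=O(n^4)$ that have runs of $n^{(2-o(1))n}$ steps.*

Proof: Let each of $F_0,F_1$ have $f=\lceil n/\ln n\rceil$ rows and $f$ columns. There remain $H=2n-4f-1$ movable nodes. Make each a team by itself, with alternating signs and with totals $2H,2H-2,\dots,2$. Let $q$ be the largest odd integer below $f$, use only fixed stations, and give the $i$th node the scale $(q+1)^{H-i}$.

Theorem 4 applies to consecutive nodes, with $\Phi=0$. The procedure in the preceding proof gives at least $q^{H-1}=n^{(2-o(1))n}$ steps. Here $T=O(n^2)$ and $R=O(n^3)$. Theorem 2 multiplies $R$ by $O(n)$. ∎

## 9. The Perturbed Assignment Case

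A large number of vertices does not by itself allow a long run. Applying (3.1) to the assignment problem, in which $m=n\ge2$ and all totals are 1, gives

$$r_i=n+2,\qquad c_1=2n+1,\qquad c_j=n+1\quad(j>1). \tag{9.1}$$

**Theorem 8.** *The problem with totals (9.1) has $n!\,n^{n-2}$ trial solutions that are trees. For every cost matrix, every run has fewer than $n\cdot n!$ steps.*<sup>4</sup>

Proof: Root a spanning tree at column 1. By (3.2), it is feasible for (9.1) exactly when its unperturbed values form a permutation matrix and each of its zero cells has a row at its lower end. Equivalently, one row is a leaf attached to column 1 and every other row has degree two. The rows of degree two are the edges of a tree on the $n$ columns. Cayley's formula gives $n\cdot(n-1)!\cdot n^{n-2}$ possibilities.

For such a tree and each column $j$, define a zero-one matrix $Y_j$ as follows. Assign the leaf row to column 1, and assign every other row to whichever of its two neighbors is farther from column $j$.

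The row and column sums of $Y_j$ do not depend on the tree. Indeed, $Y_1$ is a permutation matrix, while for $j>1$ the matrix $Y_j$ covers column 1 twice, omits column $j$, and covers the others once. Each $Y_j$ therefore has at most $n!$ possible values. Comparing totals shows that the trial solution on the tree is

$$X=2Y_1+\sum_{j=1}^nY_j .$$

Consider a step, and let $Y_j'$ be the new value of $Y_j$. The difference $Y_j'-Y_j$ has zero row and column sums and is supported on the old tree together with the entering cell. It is thus a multiple of the signed circuit. The multiplier is the entry of $Y_j'$ in the entering cell, which is 0 or 1. Hence each $Y_j$ either stays the same or becomes strictly cheaper.

Since $X$ changes at every step, at least one $Y_j$ does. The run therefore has at most $n(n!-1)$ steps. ∎

## Footnotes

1. In the assignment problem every component of a forest is a single cell, and every improving edge of the polytope is one of Flood's degenerate steps. Pak's path [6, Theorem 1.4], restated in [7, Theorem 3.1], is therefore a run in our sense. It is the longest earlier run on an $n\times n$ problem known to us. We know of no earlier simplex run on a Hitchcock problem that attains the product $RD$ to within a constant while both factors grow.

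2. Suitable rules do much better. Orlin [8] gives a polynomial primal network simplex method. For the rule of the most negative reduced cost, the bound of Kitahara and Mizuno [9] removes the dependence on $D$. We do not know whether a standard rule, such as the least-index rule, can attain the length in Theorem 6, nor what the best constant in Corollary 6A is.

3. The use of separated cost scales to make one part of a problem repeat its work is an old device; see Klee and Minty [10] and Zadeh [4]. The merging of two lists in Theorem 4 follows the familiar northwest-corner rule. We believe that the exchange of Theorem 4, the ladders, and the bounds of Theorems 5–7 are new.

4. The count of trees in Theorem 8 is classical; see Klee and Witzgall [11]. The trees are the alternating bases of Barr, Glover and Klingman [12]. The count is included only for comparison with the bound on runs.
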